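# What sorting cannot retrieve: an unconditional gap between deep sliced attention and one softmax head

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced ReLU attention compares scalar scores, runs in quasi-linear time by sorting, and has the same universality properties as softmax attention. We prove that it is nevertheless much less expressive for a given size. A sliced Transformer with $L$ layers needs width $n^{c(L)}$ to approximate a single softmax head of dimension nine on $n$ tokens, at an inverse temperature polynomial in $n$ and in the number of hidden neurons. The bound is unconditional. It holds for bidirectional self-attention, with arbitrary real weights and exact arithmetic, and larger MLPs do not reduce the required width. The proof shows that a shallow network can detect hidden collinearities among its tokens only if its Hessian can route a random matching.

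## 1. Introduction

Softmax attention [1] evaluates a dot product for every pair of tokens. Linear attention [2] avoids this quadratic cost by compressing the context into a few sums. Sorting offers a less restrictive alternative. Vialard and Boufadène [3] project queries and keys to the real line and evaluate a piecewise linear kernel exactly, with one sort and a few cumulative sums. Rux, Hertrich and Neumayer [4] build additive kernels on the same principle.

The available theory places these models on a par with softmax. Sliced ReLU Transformers satisfy versions of the universality theorems of [5, 6], as shown in [3]. The bump and Laplace kernels have infinite capacity in the sense of [4]. These results do not say how large a sliced network must be to replace a softmax head, and [3] leaves the role of the embedding dimension and of the head count open.

Known lower bounds do not settle the question. Amsel, Yehudai and Bruna [7] separate low-rank from full-rank heads in one layer, and conjecture that depth does not close the gap on long contexts. Fine-grained hardness results [8, 9] rest on unproved hypotheses, and the circuit bounds of [10] concern exact evaluation. Communication arguments handle deep linear attention [11], but one sort can move $\Omega(n)$ values across a balanced cut. The unconditional bounds of Chen, Peng and Wu [12] use a causal mask and finite precision. Those of Ding [13] allow bidirectional layers, but use top-$k$ sparsity and states with few bits. Sliced attention is dense and bidirectional, and we do not limit its precision.

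**Main contributions:** We prove that no sliced Transformer of constant depth and width $n^{o(1)}$ approximates one sharp softmax head of fixed dimension (Theorem 3.1). On some input, it fails even to give the sign of the output at a quarter of the positions. For the architecture of [3], the embedding dimension times the head count must therefore grow polynomially with the context length. To our knowledge, this is the first unconditional approximation gap between softmax attention and deep attention based on sorting. It follows from a lower bound for all algorithms that alternate shallow circuits with a bounded number of rounds of sorting (Theorem 3.6).

Several of our tools are classical. The adversary proceeds round by round, as for parallel comparisons [14], and uses degenerate configurations, as in lower bounds for incidence problems [15]. Passing to the derivatives of a circuit is in the spirit of Baur and Strassen [16]. Our dimension count is that of Shoup and Smolensky [17], used as an algebraic form of the routing bound of Pippenger and Yao [18]. What is new is the link between sorting and routing through a mixed second derivative, and the variational argument that keeps the temperature polynomial.

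**Perspectives:** Our exponent $c(L)=(2L)^{-O(L)}$ is probably far from optimal, and we have not minimized the dimension nine. The result is a worst-case statement, at an inverse temperature whose exponent grows with $L$. Moderate temperatures and natural data remain open. So does the conjecture of [7], as far as this paper is concerned: we prove an analogue for sliced heads.

## 2. Model

Throughout, $C,C_1,C_2,\dots$ are sufficiently large absolute integer constants. Signs take values in $\{-,0,+\}$, and $\log n$ is in base two.

### 2.1. Standard attention

The target is one softmax head with inverse temperature $\beta$. For tokens $X_i=(q_i,k_i,v_i)\in[-1,1]^9\times[-1,1]^9\times[-1,1]$, it returns

$$
\mathcal S_\beta(X)_i=\frac{\sum_{j=1}^n e^{\beta\langle q_i,k_j\rangle}v_j}{\sum_{j=1}^n e^{\beta\langle q_i,k_j\rangle}} .
$$

### 2.2. Sliced Transformers

We allow token-wise maps that are much more general than MLPs.

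**Definition 2.1 (Token-wise maps).** A map $F:\mathbb R^a\to\mathbb R^b$ has *complexity at most* $\Delta$ if there are at most $\Delta$ polynomials of degree at most $\Delta$ with the following property. On each set where their signs are fixed, every coordinate of $F$ is a quotient of polynomials of degree at most $\Delta$, with a denominator that does not vanish on that set.

The map is *piecewise analytic* if there are finitely many real-analytic functions on $\mathbb R^a$ such that, on each of their sign sets, $F$ agrees with a map analytic near that set.

Every ReLU network has finite complexity, and one hidden layer of $p$ neurons has complexity at most $p$. Networks that also use GELU, exponentials or regularized layer normalization are piecewise analytic.

**Definition 2.2 (Sliced Transformer).** A *sliced layer* updates the states $X_1,\dots,X_n$ by

$$
(a_i^h,b_i^h,V_i^h)_{h\le H}=G_i(X_i),\qquad
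A_i^h=\sum_{j=1}^n\varphi^h(a_i^h-b_j^h)\,V_j^h,\qquad
X_i\leftarrow F_i(X_i,A_i^1,\dots,A_i^H).
$$

The scores $a_i^h,b_i^h$ are scalars and the values $V_i^h$ are vectors. Each $\varphi^h$ is piecewise affine with at most three breakpoints, and need not be continuous. The maps $F_i,G_i$ may depend on the position, on the layer and on $n$.

A *sliced Transformer* $\mathcal T$ composes $L$ such layers and outputs the first coordinate of each final state. Its *width* $w$ is the largest input or output dimension of the maps $F_i,G_i$. Its *complexity* is the largest of their complexities.

Hidden neurons do not count toward the width.

#### 2.2.1. Sliced ReLU and ReLU-bump attention

The centered sliced ReLU head of [3] is

$$
\sum_j\frac{\operatorname{ReLU}(a_i-b_j)}{\sum_l|a_i-b_l|}\Big(V_j-\frac1n\sum_lV_l\Big),
$$

which we set to zero when the denominator vanishes. It is obtained from the three profiles $\varphi=\operatorname{ReLU},\,|\cdot|,\,1$, followed by token-wise arithmetic. The ReLU-bump head uses a single profile with three breakpoints.

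Consider a model from [3] with $L$ blocks, embedding dimension $d$, $H$ heads, and one-hidden-layer ReLU MLPs with $p$ neurons. It is a sliced Transformer with $O(L)$ layers, width $O(dH)$ and complexity $O(dH+p)$. Definition 2.2 also contains linear attention and the additive spline kernels of [4]. With piecewise analytic maps and step profiles, it contains their additive Laplace kernel.

## 3. Limits on the expressivity of sliced attention

### 3.1. One softmax head requires polynomial width

**Theorem 3.1 (Sorting does not simulate softmax).** Let $\kappa=(2L)^{CL}$ and $n\ge4$. Let $\mathcal T$ be a sliced Transformer with $L$ layers and width

$$
w\le n^{1/\kappa}/\log n .
$$

1. If $\mathcal T$ has complexity at most $\Delta$, there is an input $X\in([-1,1]^{19})^n$ such that, for every $\beta\ge(n\Delta)^\kappa$, at least $n/4$ positions $i$ satisfy
$$
|\mathcal S_\beta(X)_i|\ge0.99\qquad\text{and}\qquad\mathcal T(X)_i\,\mathcal S_\beta(X)_i\le0 .
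$$
2. If the token-wise maps are only piecewise analytic, the same holds for all sufficiently large $\beta$.

In the first part, the threshold on $\beta$ does not involve the weights, so these may be tuned to $\beta$ in any way. The uniform error is at least $0.99$, whereas the zero function has error at most $1$.

**Corollary 3.2 (Dimension, heads and depth).** Consider sliced ReLU or ReLU-bump models as in Section 2.2.1, of size polynomial in $n$, that approximate $\mathcal S_\beta$ uniformly within $0.9$.

- For fixed $L$ and a sufficiently large polynomial $\beta$, they satisfy $dH\ge n^{c(L)}$ for large $n$, where $c(L)=(2L)^{-O(L)}$.
- If $dH$ is polylogarithmic and $\beta=n^{\log n}$, they satisfy $L=\Omega(\log\log n/\log\log\log n)$.

*Proof.* The first claim is Theorem 3.1 with $w=O(dH)$. For the second, a smaller depth gives $\kappa\le\sqrt{\log n}$, and both hypotheses of the theorem then hold for large $n$. ∎

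**Remark 3.3 (The obstruction is the width).** In Definition 2.2, one layer of width $O(n)$ and complexity $O(n^2)$ suffices at every temperature. Give each token its own value coordinates and take $\varphi=1$, so that every token receives the whole input. Subtract the largest score and replace $e^{-x}$ by $(1-x/N)_+^N$ with $N=1000n$. Each unnormalized weight changes by at most $1/N$, so the output changes by at most $0.002$.

### 3.2. A lower bound for sorting programs

We use circuits with three kinds of gates:

- affine gates of any fan-in $k$, which cost $k$;
- polynomial gates of degree at most $\Delta$ and fan-in $k$, which cost $k^2$;
- inverse gates $x\mapsto1/x$, which cost $1$.

All coefficients are arbitrary reals. The *size* of a circuit is its total cost.

**Definition 3.4 (Sorting program).** Let $R,D,s$ and $\Delta\ge ns$ be positive integers. An $(R,D,s,\Delta)$-*program* works on an input $z\in([-1,1]^3)^n$ in $R$ rounds. In each round it chooses a circuit of depth at most $D$ and size at most $ns$, which computes from $z$ vectors $h_1,\dots,h_n$ of length at most $\sqrt s$. It also chooses at most $\Delta$ *tests*

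$$
f(z)=\sum_{i=1}^n\psi_i(h_i(z)),
$$

where the $\psi_i$ are polynomials of degree at most $\Delta$, and it learns their signs.

These choices are arbitrary functions of the signs learned earlier. The circuit must not divide by zero on any input with those signs. At the end, the program gives answers $\alpha_1,\dots,\alpha_n\in\{\pm1\}$ that depend only on the signs learned.

In an *analytic program*, the polynomial gates and the $\psi_i$ may be any functions analytic near the values they receive, and any finite number of tests is allowed.

One round can sort $n$ scores by testing their pairwise differences.

**Proposition 3.5.** Let $\mathcal T$ have $L$ layers, width $w$ and complexity at most $\Delta$. Suppose that each input token $X_i$ is a quadratic polynomial in $z_i$. Then the signs of the outputs of $\mathcal T$ are determined by an $(R,D,s,\Delta')$-program with

$$
R=3L+1,\qquad D=O(L),\qquad s=O(Lw^3\log n),\qquad\Delta'=\max(ns,\;n\Delta+4wn^2).
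$$

Piecewise analytic maps give an analytic program with the same $R,D,s$.

The hard task is to find the plane on which a point lies. Give token $i$ the type $\tau_i\in\{0,1,-1\}$ congruent to $i$ modulo $3$. Tokens of type $0$ are *points*. The others are *planes*, with label $\tau_i$. A point $x$ lies on a plane $p$ when

$$
\lambda(x,p):=x_3-p_3+p_1x_2-p_2x_1=0 .
$$

**Theorem 3.6 (Sorting programs miss incidences).** Suppose that $n\ge(3Rs)^{(C_3D)^R}$, and put $\mu=\Delta^{-C_3D2^R}$. For every $(R,D,s,\Delta)$-program, there is an input $z$ on which at least $n/4$ points $i$ have a plane $j(i)$ with

$$
\lambda(z_i,z_{j(i)})=0,\qquad|\lambda(z_i,z_j)|\ge\mu\ \text{ for all other planes }j,\qquad\alpha_i=-\tau_{j(i)} .
$$

For analytic programs, the same holds with some $\mu>0$.

The adversary hides the incidences in groups of tokens that share a line. For a $2\times2$ matrix $M$, write $M^{(i)}=M$ if $i$ is a point and $M^{(i)}=M^\top$ if $i$ is a plane. Token $i$ is *aligned with* $M$ if

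$$
z_i=\big(u,\;M^{(i)}(u,1)^\top\big)\quad\text{for some }u\in\mathbb R .
$$

For $M=\begin{pmatrix}a&b\\a'&b'\end{pmatrix}$, aligned points have the form $(u,\,au+b,\,a'u+b')$ and aligned planes have the form $(v,\,av+a',\,bv+b')$. Substitution gives $\lambda=0$, so every aligned point lies on every aligned plane.

**Definition 3.7 (Clustering).** A *clustering* of order $m$ and radius $\rho\in(0,1]$ consists of:

- disjoint groups covering at least $n/2$ tokens, each with $m/3$ tokens of each type;
- a matrix $M_g$ for each group $g$, with entries of absolute value at most $1-\rho$;
- a set of *active* tokens, all belonging to groups;
- a center $z^\circ$, at which each active token is aligned with the matrix of its group.

Its *box* is the set of $z$ with $\|z_i-z_i^\circ\|_\infty\le\rho$ for active $i$, and $z_i=z_i^\circ$ otherwise. We require the box to lie in $([-1,1]^3)^n$.

The main step is the following lemma, proved in Appendix C.

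**Lemma 3.8 (Refinement).** Let $m$ be a positive multiple of $3$ and $B=(Rsm)^{C_1D}$. Take a clustering of order $mB$ and radius $\rho$, on whose box the earlier rounds of a program have constant signs. Then there is a clustering of order $m$ and radius $\rho'\ge\rho^2\Delta^{-C_2D}$ such that:

- its box is contained in the previous box;
- at most $n/(100R)$ tokens cease to be active;
- all tests of the next round have constant sign on its box.

For analytic programs, the same holds with some $\rho'>0$.

*Sketch of proof of Lemma 3.8 and Theorem 3.6.* First, we split each group at random into $B$ subgroups and give each subgroup its own line. We maximize the product of all tests, with an $\ell^1$ penalty on the displacement of tokens from their lines. No nonzero test vanishes near the maximizer. A token leaves its line only if some test is very sensitive to that displacement.

Second, we show that few tokens leave. Slide such a token along its line, and rotate a group about one of its members. The mixed second derivative of a suitable combination of tests is large exactly when the token belongs to that group. The Hessian of one fixed shallow circuit thus displays a large part of a random matching. A dimension count shows that this is unlikely.

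Finally, after $R$ refinements the groups are triples, each with a point and two planes of opposite labels. The answers are constant on the box, so we can break the ties against them. Full proofs are given in the appendices.

## Impact Statement

This work is theoretical. It describes a worst-case limit of a family of efficient architectures and makes no claim about their accuracy on particular data.

## A. From sliced Transformers to sorting programs

### A.1. Proof of Proposition 3.5

We spend three rounds on each layer. Every round recomputes the earlier layers from $z$, using the signs already known.

The first round tests the polynomials that delimit the pieces of the maps $G_i$. Each coordinate of $G_i$ can then be computed with two polynomial gates of fan-in at most $w$, an inverse and a product. This costs $O(w^3)$ per token, in constant depth.

The second round tests $b_j^h-b_l^h$ and $a_i^h-b_j^h-t$, for all indices and all breakpoints $t$ of $\varphi^h$. There are at most $4wn^2$ such tests. Their signs sort the scores $b_j^h$. For each $i$, they also split the sorted list into at most seven intervals, on each of which $\varphi^h(a_i^h-b_j^h)$ is a known affine function of $a_i^h-b_j^h$.

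It therefore suffices to sum $V_j^h$ and $b_j^hV_j^h$ over these intervals. One level of affine gates computes the sums over all dyadic intervals. A second level combines $O(\log n)$ of them for each required interval. Hence all the $A_i^h$ cost $O(nw\log n)$, in constant depth.

The third round treats $F_i$ as the first treats $G_i$. One last round tests the outputs. In the analytic case, each coordinate of a token-wise map is a single analytic gate. ∎

### A.2. Proof of Theorem 3.1

As a polynomial in $x$, the expression $\frac12\big(x_3^2-\lambda(x,z_j)^2-\mathbf 1_{\tau_j=0}\big)$ involves only the nine monomials of degree at most two other than $x_3^2$. Let $k_j$ be its coefficient vector, let $q_i$ list these monomials at $x=z_i$, and put $v_j=\tau_j$. All entries lie in $[-1,1]$ and have degree at most two in the token's own coordinates. Moreover,

$$
\langle q_i,k_j\rangle=\tfrac12\big(z_{i,3}^2-\lambda(z_i,z_j)^2-\mathbf 1_{\tau_j=0}\big).
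$$

Apply Proposition 3.5. Answer $\alpha_i=1$ if $\mathcal T(X)_i\ge0$, and $\alpha_i=-1$ otherwise. Since $w\log n\ge2$, we have $3Rs\le(w\log n)^{O(L)}$. For large $C$ it follows that

$$
(3Rs)^{(C_3D)^R}\le(w\log n)^\kappa\le n .
$$

Thus Theorem 3.6 applies. In the first part of the theorem, $s\le n$ gives $\Delta'\le(n\Delta)^5$, so $\mu\ge(n\Delta)^{-2^{O(L)}}$. In both parts we may assume $\mu\le1$.

At each of the points $i$ provided by Theorem 3.6, the score of $j(i)$ exceeds every other score by at least $\mu^2/2$. Hence

$$
|\mathcal S_\beta(X)_i-\tau_{j(i)}|\le2ne^{-\beta\mu^2/2}\le0.01
$$

for the stated values of $\beta$. Since $\tau_{j(i)}=-\alpha_i$, both inequalities of the theorem follow. ∎

## B. A penalized maximum of a polynomial

We use Markov's inequality: a real polynomial $\pi$ of degree at most $E$ satisfies $\sup_{[-1,1]}|\pi'|\le E^2\sup_{[-1,1]}|\pi|$. The $\ell^1$ penalty below is borrowed from sparse regression.

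**Lemma B.1.** Let $P(\xi,y)$ be a nonzero real polynomial of degree at most $E$ in at most $\nu$ variables, with $E,\nu\ge1$. Let $\Xi$ be a closed cube of radius $r>0$, let $\varepsilon>0$, and put $t=1/(10\nu^2E^2)$. There is a real point $(\xi^*,y^*)$ with $\xi^*\in\Xi$ such that:

1. $P$ has no complex zero with $\|\xi-\xi^*\|_\infty\le tr$ and $\|y-y^*\|_\infty\le t\varepsilon$;
2. at this point, $|\partial_{y_l}P/P|=1/\varepsilon$ whenever $y_l^*\ne0$;
3. $\|y^*\|_1\le2E^2\varepsilon$.

*Proof.* Maximize $|P(\xi,y)|\,e^{-\|y\|_1/\varepsilon}$ over $\xi\in\Xi$ and all real $y$. The maximum is positive and attained. Rescale $P$ so that $P(\xi^*,y^*)=1$ at a maximizer. Then

$$
|P(\xi,y)|\le e^{(\|y\|_1-\|y^*\|_1)/\varepsilon}\qquad(\xi\in\Xi). \tag{1}
$$

If $y_l^*\neq0$, stationarity gives $\partial_{y_l}P=\operatorname{sign}(y_l^*)/\varepsilon$. This is the second claim.

The polynomial $\pi(a)=P(\xi^*,ay^*)$ is bounded by $1$ on $[0,1]$ by (1), and $\pi'(1)=\|y^*\|_1/\varepsilon$. Markov's inequality on $[0,1]$ gives the third claim.

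By (1), we have $|P|\le e$ when $\xi\in\Xi$ and $\|y-y^*\|_\infty\le\varepsilon/\nu$. Rescale each side of this box to $[-1,1]$. Repeated use of Markov's inequality bounds each partial derivative of order $j$ by $eE^{2j}$ on the box. By Taylor's formula, a complex displacement $h$ from the maximizer, in the rescaled coordinates, gives

$$
|P-1|\le e\big(e^{E^2\|h\|_1}-1\big).
$$

The displacements in the first claim satisfy $\|h\|_1\le\nu^2t=1/(10E^2)$. The right-hand side is then less than $1$. ∎

## C. Proof of Lemma 3.8

The circuit and the tests of the next round are fixed on the current box. We treat the inactive tokens as constants. We discard the tests that vanish identically on the box, since their sign is already constant.

### C.1. Random subgroups

Split each group into $m$ numbered columns, each made of $B$ tokens of one type. Create $B$ children of the group. For every column, independently, choose a uniform bijection from its tokens to these children.

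Each child receives $m/3$ tokens of each type, and there are $G\ge n/(2m)$ children in total. We call the union of the columns numbered $c$ the $c$-th *slot*. It contains $G$ tokens, one from each child. Write $g(i)$ for the child containing $i$.

Give each child a variable matrix $M_g$, and parametrize the active tokens by

$$
z_i(\xi,y)=\big(u_i,\;M_{g(i)}^{(i)}(u_i,1)^\top+y_i\big),\qquad y_i\in\mathbb R^2 . \tag{2}
$$

Here $\xi$ collects the $u_i$ and the entries of the $M_g$. There are at most $\nu=5n$ variables. The map (2) has degree two and is onto the space of active coordinates.

Let $\Xi$ be the cube of radius $\rho/8$ centered at the current values of the $u_i$ and at the matrices of the parent groups. On $\Xi$, all coordinates of $\xi$ have absolute value at most $1$. Consequently,

$$
\xi\in\Xi,\quad\|y\|_\infty\le\rho/8\quad\Longrightarrow\quad\|z(\xi,y)-z^\circ\|_\infty\le\rho/2 . \tag{3}
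$$

### C.2. Releasing the sensitive tokens

Let $\mathcal F$ consist of the remaining tests and the arguments of all inverse gates. No member of $\mathcal F$ vanishes identically on the box.

**Lemma C.1.** For every choice of the bijections, there are a point $(\xi^*,y^*)$ as in (3), a set $U$ of active tokens, and a linear combination $\Phi$ of members of $\mathcal F$, with the following properties. Write $z^*=z(\xi^*,y^*)$ and $\Psi=\Phi\circ z$.

**(a)** We have $y_i^*=0$ for $i\notin U$. All tests have constant sign within distance $\rho'$ of $z^*$ in the active coordinates, where $\rho^2\Delta^{-C_2D}\le\rho'\le\rho/2$. For analytic programs, we only assert $0<\rho'\le\rho/2$.

**(b)** There are $\eta>0$ and indices $l_i\in\{1,2\}$ such that, at $(\xi^*,y^*)$ and for all $i\in U$,

$$
|\partial_{\dot M}\partial_{u_i}\Psi|\le\eta,\qquad|\partial\Psi/\partial y_{i,l_i}|\ge(2n^2+1)\eta .
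$$

Here $\dot M$ is any constant variation of one matrix $M_g$, with entries of absolute value at most $1$.

We say that the tokens of $U$ are *released*.

*Proof for $(R,D,s,\Delta)$-programs.* We first clear denominators. Put $Q_0=1$ and

$$
Q_{j+1}=Q_j^\Delta\prod_f(Q_jf),
$$

where $f$ runs over the arguments of the inverse gates at depth $j+1$. There are at most $ns\le\Delta$ of these. By induction, $Q_j$ and all $Q_jf$, for gate values $f$ of depth at most $j$, are polynomials in $z$ of degree at most $(2\Delta)^j$. Likewise, $Q_j$ is a product of fewer than $(2\Delta)^j$ members of $\mathcal F$, counted with repetition.

Set

$$
Q=Q_D^\Delta,\qquad P=Q\prod_{f\in\mathcal F}(Qf),\qquad E=(2\Delta)^{D+3}.
$$

Each $Qf$ is a polynomial, and $|\mathcal F|\le2\Delta$. After substituting (2), we obtain three facts:

- $P$ is a nonzero polynomial in $(\xi,y)$ of degree at most $E$;
- $P$ is a product of at most $E$ members of $\mathcal F$;
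- each member of $\mathcal F$ is a quotient of two polynomial factors of $P$.

Apply Lemma B.1 with $r=\rho/8$, and with $\varepsilon$ defined by

$$
\eta=\frac{16E^3}{(tr)^2},\qquad\varepsilon=\frac1{2nE(2n^2+1)\eta}.
$$

Then $2E^2\varepsilon\le\rho/8$, so the resulting point is as in (3). Put $U=\{i:y_i^*\ne0\}$ and $\rho'=t\varepsilon/2$. Since $n\le\Delta$, this radius satisfies the bounds in (a).

Keep the matrices fixed. Moving $z_i$ by at most $\rho'$ changes $u_i$ by at most $\rho'\le tr$, and $y_i$ by at most $2\rho'=t\varepsilon$. By Lemma B.1, $P$ does not vanish on this box, and hence no test does. This proves (a).

We now bound the derivatives in $\xi$. Let $A$ be a polynomial factor of $P$, and let $h$ be complex with $\|h\|_\infty\le tr/(2E)$. The roots of $\zeta\mapsto A(\xi^*+\zeta h,y^*)$ have modulus at least $2E$, and there are at most $E$ of them. Factoring this polynomial gives

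$$
\tfrac12\le|A(\xi^*+h,y^*)/A(\xi^*,y^*)|\le2 .
$$

Thus $|f/f(z^*)|\le4$ on this polydisc, for each $f\in\mathcal F$. The directions $u_i$ and $\dot M$ involve disjoint coordinates, so Cauchy's estimate yields

$$
|\partial_{\dot M}\partial_{u_i}f|\,/\,|f(z^*)|\le16E^2/(tr)^2 . \tag{4}
$$

For $i\in U$, choose $l_i$ with $y^*_{i,l_i}\ne0$. The logarithmic derivative of $P$ in this variable has absolute value $1/\varepsilon$. Since $P$ is a product of at most $E$ members of $\mathcal F$, one of them has a logarithmic derivative of absolute value at least $1/(E\varepsilon)$.

Take $\Phi=\sum_f\omega_ff/f(z^*)$, with independent $\omega_f$ uniform on $[-1,1]$. For each $i\in U$, the inequality

$$
|\partial\Psi/\partial y_{i,l_i}|\ge1/(2nE\varepsilon)=(2n^2+1)\eta
$$

fails with probability at most $1/(2n)$. Some choice of $\omega$ therefore satisfies it for all $i\in U$. Summing (4) over the at most $E$ members of $\mathcal F$ gives the other bound in (b).

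*Proof for analytic programs.* Expand each $f(z(\xi,y))$ in powers of $y$. Let $f^0(\xi,y)$ be the homogeneous part of lowest degree $e_f$ that does not vanish identically on the interior of $\Xi$. It exists because $f$ is analytic and not identically zero.

Let $U$ be the set of tokens $i$ such that some $f^0$ depends on a coordinate $y_{i,l_i}$. For generic constants $\omega_f$, the sum $\sum_f\omega_ff^0$ depends on all these coordinates. Choose $\xi^*$ in the interior of $\Xi$, and $\bar y$ supported on $U$, at which all the $f^0$ and all these partial derivatives of the sum are nonzero. This is possible because they are finitely many nonzero analytic functions, none of which involves $y_i$ for $i\notin U$.

Put $y^*=\varepsilon\bar y$ and $\Phi=\sum_f\omega_f\varepsilon^{-e_f}f$, and let $\varepsilon\to0$. The derivatives of $\Psi$ in $\xi$ stay bounded, while $|\partial\Psi/\partial y_{i,l_i}|\to\infty$ for $i\in U$. This gives (b). For small $\varepsilon>0$ no test vanishes at $z^*$, which gives (a) by continuity. ∎

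### C.3. Few tokens are released

Fix the data of Lemma C.1 for each choice of the bijections. Put $\gamma=1/(100R)$ and $k=\lceil\gamma G\rceil$.

**Lemma C.2.** A given slot contains $k$ or more released tokens with probability less than $1/m$.

*Proof.* Condition on the bijections of all the other slots. For each child $g$, this fixes the set $g^-$ of its active tokens outside the given slot.

*Step 1: a fixed family of polynomials.* Any linear combination $\Phi$ of members of $\mathcal F$ is computed by the circuit of the round, followed by one nonlinear gate on each $h_i$ and one affine gate. This circuit has size at most $4ns$ and depth at most $D+2$. Its graph does not depend on $\Phi$.

Treat the first partial derivatives of all gates, and the second partial derivatives of the non-affine gates, as formal variables. There are at most $8ns$ of them. By the chain rule and induction on depth, each entry of the Hessian of $\Phi$ is a polynomial of degree at most $2(D+2)$ in these variables. This polynomial depends only on the graph.

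Add a variable vector $d_i\in\mathbb R^3$ for each active token, and call the full list of variables $\theta$. For an active token $i$ of the slot and a child $g$, define

$$
K_{ig}(\theta)=\sum_{j\in g^-}d_i^\top\big(\nabla^2_{z_iz_j}\Phi\big)\,d_j .
$$

These are polynomials of degree at most $D'=2D+6$ in at most $W=11ns$ variables. *They do not depend on the bijections of the given slot.*

*Step 2: released tokens reveal their groups.* Fix a set $J$ of $k$ active tokens of the slot and a set $I$ of $k$ children. Call a bijection $\sigma:J\to I$ *detected* if some choice of the slot's bijections extends $\sigma$ and releases all of $J$.

For a detected $\sigma$, take such a choice and its data from Lemma C.1. For $g=\sigma(i)$, define the variation $\dot M_g$ by

$$
\dot M_g^{(i)}=e_{l_i}\,(1,\,-u_i^*),
$$

where $e_1,e_2$ are the coordinate column vectors of $\mathbb R^2$. Its entries have absolute value at most $1$. This variation rotates the line about token $i$. Indeed, at $(\xi^*,y^*)$ formula (2) gives

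$$
\partial_{\dot M_g}z_i=0,\qquad\partial_{\dot M_g}\partial_{u_i}z_i=(0,e_{l_i})=\partial z_i/\partial y_{i,l_i}. \tag{5}
$$

Define a value $\theta_\sigma$ of the variables as follows. The gate derivatives take their values at $z^*$. For $i\in J$, put $d_i=\partial_{u_i}z_i$. For $g\in I$ and $j\in g^-$, put $d_j=\partial_{\dot M_g}z_j$. Set the other vectors to zero.

By the first identity in (5), the slot token of a child $g\in I$ has zero velocity under $\dot M_g$. The chain rule and the second identity therefore give, for all $i\in J$ and $g\in I$,

$$
\partial_{\dot M_g}\partial_{u_i}\Psi=K_{ig}(\theta_\sigma)+\mathbf 1_{g=\sigma(i)}\,\frac{\partial\Psi}{\partial y_{i,l_i}} .
$$

By Lemma C.1(b),

$$
|K_{i\sigma(i)}(\theta_\sigma)|\ge2n^2\eta,\qquad|K_{ig}(\theta_\sigma)|\le\eta\quad\text{for }g\in I\setminus\{\sigma(i)\}. \tag{6}
$$

*Step 3: few bijections are detected.* Following [17], consider the products $\Pi_\sigma=\prod_{i\in J}K_{i\sigma(i)}$. For detected $\sigma$, (6) implies $\Pi_\sigma(\theta_\sigma)\neq0$ and

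$$
\sum_{\sigma'\ne\sigma}|\Pi_{\sigma'}(\theta_\sigma)|\le\Big(\big(1+\tfrac{k}{2n^2}\big)^k-1\Big)|\Pi_\sigma(\theta_\sigma)|<|\Pi_\sigma(\theta_\sigma)| .
$$

The matrix $(\Pi_{\sigma'}(\theta_\sigma))$, indexed by detected bijections, is strictly diagonally dominant and hence invertible. The corresponding polynomials $\Pi_\sigma$ are thus linearly independent. They have degree at most $kD'$, so their number is at most

$$
\binom{W+kD'}{kD'}\le\big(e(1+W/k)\big)^{kD'}\le(63\,sm/\gamma)^{kD'},
$$

where we used $k\ge\gamma n/(2m)$.

*Step 4: union bound.* There are at most $\binom Gk^2\le(e/\gamma)^{2k}$ pairs $(I,J)$. The random bijections extend a given $\sigma$ with probability at most $(e/B)^k$, because $B(B-1)\cdots(B-j+1)\ge(B/e)^j$ for $j\le B$. The probability in the lemma is therefore at most

$$
\left(\frac{e^3\,(63\,sm/\gamma)^{D'}}{\gamma^2B}\right)^k .
$$

Since $B=(Rsm)^{C_1D}$ and $Rsm\ge3$, the base is less than $1/m$ for large $C_1$. As $k\ge1$, the lemma follows. ∎

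### C.4. End of the proof

There are $m$ slots. By Lemma C.2, some choice of the bijections releases at most $k-1<\gamma G$ tokens in each of them. For this choice, $|U|\le\gamma n$.

Take the children as the new groups, with the matrices given by $\xi^*$, the center $z^*$ and the radius $\rho'$. Make the tokens of $U$ inactive. The remaining active tokens are aligned, since their $y_i^*$ vanish. The matrix entries have absolute value at most $1-\rho+\rho/8\le1-\rho'$. By (3), the new box lies in the old one. By Lemma C.1(a), all tests have constant sign on it. ∎

## D. Proof of Theorem 3.6

Define $m_R=3$ and $m_{r-1}=m_r(Rsm_r)^{C_1D}$. Then $Rsm_{r-1}=(Rsm_r)^{C_1D+1}$. For large $C_3$, this gives

$$
m_0\le(3Rs)^{(C_1D+1)^R}\le n/100 .
$$

Start with $\lfloor n/m_0\rfloor$ groups of $m_0$ consecutive tokens, all active. They cover at least $0.99n$ tokens. Take zero matrices, center $z^\circ=0$ and radius $1$.

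Apply Lemma 3.8 once for each round. We obtain a clustering of order $3$ on whose box all the answers $\alpha_i$ are constant. Its radius satisfies $\rho\ge\Delta^{-C_2D(2^R-1)}$, or simply $\rho>0$ for an analytic program. At most $n/100$ tokens have become inactive along the way. Hence at least $0.33n-0.01n\ge n/4$ triples are entirely active.

Each such triple contains a point $i$ and two planes with opposite labels, and the point lies on both planes at the center of the box. Let $j(i)$ be the plane with label $-\alpha_i$.

Starting from the center, add to the third coordinate of each active plane $j$ an independent variable $\delta_j$, uniform on $[-\rho,\rho]$. Put $\delta_j=0$ for inactive planes. For each entirely active triple, add $\delta_{j(i)}$ to the third coordinate of its point $i$. The input stays in the box, and $\lambda(z_i,z_{j(i)})$ remains zero.

For any other plane $j$, the value $\lambda(z_i,z_j)$ changes by $\delta_{j(i)}-\delta_j$. Its absolute value is therefore below $\rho/(2n^2)$ with probability at most $1/(2n^2)$. There are at most $n^2$ pairs $(i,j)$, so some outcome avoids all these events. This input proves the theorem with margin $\rho/(2n^2)$. For an $(R,D,s,\Delta)$-program, that margin is at least $\Delta^{-C_3D2^R}$, because $n\le\Delta$. ∎
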